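\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{On the Rate of Convergence of the Value of Markov Chain Games: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum repeated games in which each player privately observes a finite Markov chain. The two chains are independent and uncontrolled, and actions are public. For every pair of transition matrices we determine the order of the distance between the $\delta$-discounted value and its limit, in the worst case over priors, finite action sets, and payoffs in $[0,1]$. Unless both chains have one state, this order is $1-\delta$, $(1-\delta)^{1/2}$, or $(1-\delta)^{1/3}$. The cube root occurs exactly when some chain has more than one cyclic class, and some chain has two states in the same cyclic class with different transition rows. We also construct one chain, observed by one player, over which every exponent in $[1/3,1/2]$ is attained, up to a power of a logarithm, by a fixed finite game at an invariant prior. Hence the square-root rate of Aumann and Maschler fails for Markov chain games. These fixed games are also Markovian persuasion problems with continuous piecewise linear payoffs.

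\medskip
\noindent\textbf{MSC Subject Classification:} 91A20, 91A25, 91A27, 60J10
\end{abstract}

\section{Introduction}

\textbf{Markov chain games.}
In the repeated games of Aumann and Maschler \cite{AM}, a state is drawn once and told to one player. The error term of such a game, that is, the distance between its $\delta$-discounted value and the limit of these values, is $O((1-\delta)^{1/2})$. The same bound holds when both players have private information (Mertens and Zamir \cite{MZ}; see \cite{Sorin}), and an example of Zamir \cite{Zamir} shows that the exponent cannot be improved.

Renault \cite{Renault} let the state follow a Markov chain, and Gensbittel and Renault \cite{GR} gave each player a chain of his or her own. In both models the values converge for arbitrary transition matrices. Much less is known about the speed. Shaiderman \cite{Sh} proved the bound $O((1-\delta)\log\frac1{1-\delta})$ for one informed player and an ergodic chain. He suggested that the mixing properties of the chain affect the rate, left the tightness of the known bounds open, and asked for rates in the model of Gensbittel and Renault.

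The two known cases are a chain that mixes and a chain that never moves. A general chain combines the two behaviors, so one might expect its exponent to lie between $1$ and $1/2$. We show that this is false.

\textbf{The main results.}
Call the cyclic classes of a chain its \emph{types}, and say that the chain has \emph{memory} if two states of the same type have different transition rows. Theorem \ref{T1} determines, for every pair of independent finite chains that are not both trivial, the order of the largest error term over all priors, finite action sets, and payoffs in $[0,1]$. If each chain has a single type, the exponent is $1$. Otherwise it is $1/2$ if neither chain has memory, and $1/3$ if at least one does. The types and the memory may belong to different players.

In the cube-root case, the games used for the lower bound depend on $\delta$. Theorem \ref{T2} shows that slow convergence also occurs in fixed games. Over one particular chain, observed by one player and started from an invariant distribution, every exponent in $[1/3,1/2]$ is attained by a fixed finite game, up to a power of a logarithm.

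\textbf{The technique of storing information in beliefs.}
The chains in these games mix within each type at a fixed speed, and the stage payoff does not depend on past actions. It therefore appears that the only slowly moving quantity is the belief about the types. However, if a chain has memory, its observer can store one bit in the opponent's belief from one stage to the next. Suitable payoffs force her to copy the bit forward at every stage and to flip it with a prescribed small probability. This creates a public Markov chain that is as slow as we wish. Its interaction with the belief about the types produces the cube root. For Theorem \ref{T2} we store several real numbers in the belief, and let the informed player choose the time scale herself.

\textbf{Connection to Markovian persuasion.}
The games of Theorem \ref{T2} are Markovian persuasion problems in the sense of \cite{Ely,RSV,Sh}, with a continuous piecewise linear payoff as a function of the posterior. Conversely, the cube-root upper bound holds in that model for every finite chain and every Lipschitz payoff (Corollary \ref{Cor}). We do not treat discontinuous persuasion payoffs.

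\textbf{Additional related literature.}
Our upper bounds follow the block argument of Gensbittel and Renault \cite{GR}, which rests on the non-revealing game of Renault \cite{Renault} and on the method of Mertens and Zamir \cite{MZ}. The new ingredient there is Lemma \ref{Lconceal}, which makes any strategy non-revealing at a cost proportional to what it reveals. Virtual states already appear in \cite{GR}, and Neyman \cite{Neyman} reduces one-sided Markov chain games to games with a fixed state. Rates slower than the square root are known under imperfect monitoring, where the exponent $1/3$ also appears (Zamir \cite{Zamir2}, Mertens \cite{Mertens}), and with infinitely many states (Sandomirskiy \cite{Sand}). Here monitoring is perfect and all sets are finite. The balance of errors behind our upper bound resembles the one in the homogenization estimate of Capuzzo-Dolcetta and Ishii \cite{CI}.

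\textbf{Organization of the paper.}
Section \ref{Smodel} presents the model and Section \ref{Smain} states the results. Section \ref{Stool} collects the tools. The upper and lower bounds of Theorem \ref{T1} are proved in Sections \ref{Supper} and \ref{Slower}, and Theorem \ref{T2} is proved in Section \ref{Sfixed}.

\section{The Markov Chain Game Model}\label{Smodel}

\subsection{The Play and the Value}

Let $(X_n)_{n\ge1}$ and $(Y_n)_{n\ge1}$ be independent Markov chains over finite sets $K$ and $L$, with priors $p,q$ and transition matrices $M,N$. At stage $n$, Player 1 (she) observes $X_n$ and Player 2 (he) observes $Y_n$. They then simultaneously choose actions $i_n$ and $j_n$ from finite sets $I$ and $J$. The actions are announced, and Player 2 pays Player 1 the amount $g(X_n,Y_n,i_n,j_n)$, which is not announced. The game is \emph{one-sided} if $|L|=1$.

Throughout, $\lambda:=1-\delta$. We denote by $V_\delta(p,q)$ the value of the game with payoff $E\sum_n\lambda\delta^{n-1}g(X_n,Y_n,i_n,j_n)$. As $\delta\to1$ it converges to a limit $V_\infty(p,q)$, which is also the limit of the $n$-stage values \cite{GR,Zil}. Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$-norm, $|\cdot|$ is the Euclidean norm, and $\mathbf e_k$ is a unit vector.

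\subsection{Types and Memory}

Let $d$ be the least common multiple of the periods of all recurrent classes of $M$ and $N$. A \emph{type} of $M$ is a recurrent class of $M^d$, that is, a cyclic class of a recurrent class of $M$. Thus $M$ has a single type if and only if it has one recurrent class and this class is aperiodic. Transient states are allowed and belong to no type. One step of the chain permutes the types deterministically.

We say that $M$ has \emph{memory} if $M(k,\cdot)\ne M(k',\cdot)$ for two states $k,k'$ of the same type.

Let $R$ be the set of types of $M$, and let $B:=\lim_nM^{nd}$. For $r\in R$, let $\mu_r$ be the invariant distribution of $M^d$ on $r$. For $a\in\Delta(R)$, set $\mu_a:=\sum_ra(r)\mu_r$. The corresponding objects for $N$ are $R'$, $B'$, and $\mu_b$ for $b\in\Delta(R')$.

\subsection{The Worst-Case Error Term}

Define
\[
\mathcal E_\delta(M,N):=\sup\,|V_\delta(p,q)-V_\infty(p,q)|,
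\]
where the supremum is over all priors $p,q$, all finite sets $I,J$, and all $g:K\times L\times I\times J\to[0,1]$.

\subsection{Markovian Persuasion}

A sender observes $(X_n)$ and commits to a policy that sends one of finitely many signals at each stage. Let $p_n$ be the conditional law of $X_n$ given the first $n$ signals. For a bounded $u:\Delta(K)\to\R$, the \emph{persuasion value} $v_\delta(p)$ is the supremum of $E\sum_n\lambda\delta^{n-1}u(p_n)$ over all policies.

\section{Main Results}\label{Smain}

\subsection{The Trichotomy}

\begin{theorem}\label{T1}
Let $M,N$ be stochastic matrices with $|K|\cdot|L|\ge2$. There are $c,C>0$, depending only on $M$ and $N$, such that for all $\delta$ close enough to $1$,
\[
c\,(1-\delta)^\alpha\le\mathcal E_\delta(M,N)\le C\,(1-\delta)^\alpha,
\]
where
\begin{itemize}
\item[\emph{(a)}] $\alpha=1$ if each chain has a single type;
\item[\emph{(b)}] $\alpha=1/2$ if some chain has several types and neither chain has memory;
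\item[\emph{(c)}] $\alpha=1/3$ if some chain has several types and some chain, not necessarily the same one, has memory.
\end{itemize}
\end{theorem}

Three states suffice for case (c). In the one-sided game with
\[
M=\begin{pmatrix}x&1-x&0\\1-x&x&0\\0&0&1\end{pmatrix},
\]
the exponent is $1/2$ for $x\in\{0,1/2,1\}$ and $1/3$ for every other $x\in[0,1]$. For a two-sided example, let $X_n$ be a constant bit and let $(Y_n)$ be a two-state ergodic chain with distinct rows. Taken alone, these chains have the exponents $1/2$ and $1$. Together they have the exponent $1/3$.

\medskip
\noindent\textbf{A Glimpse at the Proof of Theorem \ref{T1}.}
Suppose that a public sign $Z_n$ flips with probability $\eps$ at each stage. Let $\rho_n\in[0,1]$ describe the belief about Player 1's type, and let the stage payoff be $\eps Z_n\cos(\pi\rho_n/\eps)$. This payoff is Lipschitz in the belief, uniformly in $\eps$. In the long run $\rho_n$ converges and $Z_n$ averages out, so the limit value is $0$.

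Before that, Player 1 can answer each flip by moving $\rho_n$ by $\pm\eps$, and so earn $\eps$ per stage. A bounded martingale can make about $\eps^{-2}$ such moves, and she needs one every $\eps^{-1}$ stages. Her gain therefore lasts for about $\eps^{-3}$ stages. The main task is to produce the sign $Z_n$ out of an arbitrary chain with memory.

\subsection{Slow Convergence in a Fixed Game}

\begin{theorem}\label{T2}
There are a finite stochastic matrix $M$ and an invariant distribution $\mu$ of $M$ with the following property. For every $\alpha\in[1/3,1/2]$ there are a one-sided game over $M$ with finite action sets, and constants $c,C>0$, such that for all $\delta$ close enough to $1$,
\[
\frac{c\,(1-\delta)^\alpha}{\log^6\frac1{1-\delta}}\le V_\delta(\mu)-V_\infty(\mu)\le C\,(1-\delta)^\alpha .
\]
Moreover, $V_\delta$ is the persuasion value of a continuous piecewise linear function $u$ that does not depend on $\delta$.
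\end{theorem}

The matrix in Theorem \ref{T2} is large but simple: the state consists of a constant bit and the last two terms of an i.i.d.\ sequence. We do not know whether the logarithm can be removed, or which of the chains in case (c) carry a fixed game with exponent $1/3$.

\begin{corollary}\label{Cor}
For every finite chain and every Lipschitz $u$, the persuasion values $v_\delta$ converge uniformly on $\Delta(K)$ at the rate $O((1-\delta)^{1/3})$. No larger exponent is valid for all such chains and payoffs.
\end{corollary}

\section{The Toolbox}\label{Stool}

\subsection{Three Standard Facts}

Given the public history, the private histories of the two players are independent. We use this repeatedly, together with the following facts.

\emph{Splitting.} Let $(p_n)$ be a $\Delta(K)$-valued process, determined by a sequence of finitely valued draws, with $Ep_1=p$ and $E[p_{n+1}\mid\text{past}]=p_nM$. The law of each draw may depend on the public history. By the Splitting Lemma \cite{AM}, Player 1 can perform the draws privately in such a way that $p_n$ is the conditional law of $X_n$ given the draws and the public history. If her actions are functions of these data, conditioning also on Player 2's states and current action does not change this law. We say that she \emph{induces} $(p_n)$.

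\emph{Variation.} A martingale $(a_n)$ with values in $\Delta(R)$ has orthogonal increments, and therefore
\begin{equation}\label{var}
\sum_n\big(E\|a_{n+1}-a_n\|\big)^2\le|R| .
\end{equation}

\emph{Summation by parts.} Let $\Sigma_n$ be the expected sum of the first $n$ stage payoffs. The discounted payoff equals $\lambda^2\sum_n\delta^{n-1}\Sigma_n$. Using $\min(n,1/\lambda)\ge(1-\delta^n)/\lambda$ in the first line below and Jensen's inequality in the second, we get, for $\eps\ge0$ and $\alpha\in[0,1]$,
\begin{align}
\Sigma_n\ge\eps\min(n,1/\lambda)-C\ \text{ for all }n&\ \Longrightarrow\ \text{the payoff is at least }\eps/2-C\lambda,\label{abel1}\\
\Sigma_n\le Cn^{1-\alpha}\ \text{ for all }n&\ \Longrightarrow\ \text{the payoff is at most }C\lambda^\alpha.\label{abel2}
\end{align}

\subsection{Shadow Chains}

A player who observes $(Y_n)$ can run a \emph{shadow} $(\tilde Y_n)$ as follows. If $\tilde Y_n=Y_n$, he sets $\tilde Y_{n+1}:=Y_{n+1}$. Otherwise he draws $\tilde Y_{n+1}$ independently from $N(\tilde Y_n,\cdot)$. In both cases, given the whole past, the shadow moves according to $N$.

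Let $\Phi(y,\tilde y)$ be the expected number of stages at which the chain and its shadow differ when they start from $(y,\tilde y)$. This number is finite if $y$ and $\tilde y$ have the same type, because $N^d$ is ergodic on each type. If the chain has a single type, it is finite for all pairs. Let $C_0$ bound all finite values of $\Phi$, for both chains.

\subsection{Persuasion as a Markov Chain Game}

\begin{lemma}\label{Lpers}
Let $u(p)=\max_{i\in I}\min_{j\in J_0}\langle p,c_{ij}\rangle$, where $I,J_0$ are finite and $c_{ij}\in\R^K$. Then $v_\delta$ is the value of the one-sided game in which Player 1 chooses $i\in I$, Player 2 chooses a map $\jmath:I\to J_0$, and the payoff in state $k$ is $c_{i\jmath(i)}(k)$.
\end{lemma}

\begin{proof}
Player 1 can induce the posteriors of any policy and play an index $i$ that is maximizing at $p_n$. This guarantees her $Eu(p_n)$ at stage $n$. Conversely, fix her strategy, and let Player 2 assign to each $i$ an index that is minimizing at the posterior that follows $i$. Her actions then form a signaling policy, and she earns at most $Eu(p_n)$ at stage $n$.
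\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
Let $u$ be $\Lambda$-Lipschitz. It is a uniform limit of functions $\max_i\{u(p^i)-\Lambda\|p-p^i\|\}$, where $\{p^i\}$ is a finite net. These functions have the form required by Lemma \ref{Lpers}, with coefficients bounded by $\|u\|_\infty+2\Lambda$. By Theorem \ref{T1}, their values satisfy $\|v_\delta-v_{\delta'}\|_\infty\le C\lambda^{1/3}$ for $\delta'\ge\delta$, with $C$ independent of the net. This bound passes to $u$. The last assertion follows from Theorem \ref{T2}.
\end{proof}

\subsection{Audits}

Suppose that one component of a player's action is an \emph{announcement} $i_n$ from a finite set. Write $(X_n)$ for that player's chain, and let $\psi(k,i)\in\R^m$. A \emph{posterior audit} of $\psi$ adds a component to the opponent's action, namely a map $\chi$ from announcements to $\{\pm1\}^m$. The announcer pays the \emph{fine} $\langle\chi(i_n),\psi(X_n,i_n)\rangle$. A \emph{prior audit} is the same, except that $\chi$ must be constant.

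Let $\F_n$ be the public history after stage $n$, and let $\G_n$ be generated by $\F_{n-1}$ and $i_n$. Given $\F_{n-1}$, the map $\chi$ is independent of $(X_n,i_n)$. Hence the expected fines in the two audits are at most, in absolute value,
\[
E\big\|E[\psi(X_n,i_n)\mid\G_n]\big\|\qquad\text{and}\qquad E\big\|E[\psi(X_n,i_n)\mid\F_{n-1}]\big\|,
\]
respectively. An opponent who knows the announcer's strategy collects exactly these amounts, by a choice of $\chi$ that depends only on the public history. We then say that he \emph{audits optimally}.

\section{Proof of Theorem \ref{T1}: The Upper Bounds}\label{Supper}

In this section $g$ takes values in $[0,1]$, and constants depend only on $M$ and $N$.

\subsection{A Single Type on Each Side}

In case (a), Player 1 can start a shadow from any law $p'$ and play on it as if it were her chain. Her expected loss is at most $C_0\lambda$, so $V_\delta(p,q)\ge V_\delta(p',q)-C_0\lambda$. The same argument applies to Player 2. Therefore $\sup V_\delta-\inf V_\delta\le2C_0\lambda$.

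Let $\Psi$ be the Shapley operator of the game (see \cite{GR,Zil}). It is monotone, it commutes with the addition of constants, the $n$-stage value is $\Psi^n(0)/n$, and $\Psi(\delta V_\delta/\lambda)=V_\delta/\lambda$. For $f:=\delta V_\delta/\lambda$ we thus have $\Psi f=f+V_\delta$. By induction,
\[
f+n\inf V_\delta\le\Psi^nf\le f+n\sup V_\delta .
\]
Since $\Psi^nf-\Psi^n0$ is bounded, $\inf V_\delta\le V_\infty\le\sup V_\delta$. Hence $\mathcal E_\delta(M,N)\le2C_0\lambda$.

\subsection{Making a Strategy Non-Revealing}

Let $T$ be a multiple of $d$, and let $G_T(p,q,\sigma,\tau)$ be the average payoff in the $T$-stage game. A strategy of Player 1 in this game is \emph{non-revealing} if, for every fixed sequence of actions of Player 2, the law of her actions when $X_1\sim\mu_r$ is the same for all $r\in R$. The definition for Player 2 is symmetric.

The non-revealing mixed strategies form nonempty polytopes. Hence the game with payoff $G_T(\mu_a,\mu_b,\cdot,\cdot)$, restricted to these strategies, has a value $U_T(a,b)$. This value is continuous in $(a,b)$.

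\begin{lemma}\label{Lconceal}
Let $q$ be supported on the recurrent states of $N$, with type distribution $b$. Let $\tau$ be a completely mixed strategy of Player 2 in the $T$-stage game. There is a non-revealing strategy $\hat\tau$ such that for all $p$ and $\sigma$,
\[
|G_T(p,q,\sigma,\tau)-G_T(p,\mu_b,\sigma,\hat\tau)|\le\frac{C_0}T+(1+2C_0)\,E\|b_T-b\| .
\]
Here $b_t$ is the conditional law of the type of $Y_1$ given the first $t$ pairs of actions, under $(p,q,\sigma,\tau)$. If $q=\mu_b$, the term $C_0/T$ can be omitted.
\end{lemma}

\begin{proof}
For $r\in R'$ let $q_r:=q(\cdot\mid r)$, with $q_r:=\mu_r$ if $b(r)=0$. Let $h$ be a history of $t-1$ pairs of actions. When $Y_1\sim q_r$ and Player 2 uses $\tau$, consider the conditional law of $(Y_t,j_t)$ given $h$. It does not depend on $(p,\sigma)$. Denote its marginals by $\nu_r(h)$ and $y_r(h)$, and denote by $\nu_r(h,j)$ the law of $Y_t$ given in addition that $j_t=j$. Set
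\[
\bar y(h):=\sum_rb_{t-1}(r)\,y_r(h).
\]

Under $\hat\tau$, a player whose initial type is $r$ starts a shadow from $q_r$. If $q=\mu_b$, he starts it from $\tilde Y_1:=Y_1$. At stage $t$, after the history $h$, he proceeds in three steps.
\begin{enumerate}
\item He draws a tentative action $j'_t$ from the conditional law of the action given the state, described above, evaluated at the state $\tilde Y_t$.
\item Given $j_t'$, he draws his action $j_t$ from a maximal coupling of $y_r(h)$ and $\bar y(h)$.
\item If $j_t=j_t'$, he sets $\tilde Y_t^+:=\tilde Y_t$. Otherwise he draws a new state $\tilde Y_t^+$ from $\nu_r(h,j_t)$. The shadow continues from $\tilde Y_t^+$.
\end{enumerate}
The shadow always has the same type as the true state.

Suppose that $\tilde Y_t$ has the law $\nu_r(h)$ given $(r,h)$, as it does for $t=1$. Then $j_t'$ has the law $y_r(h)$, and $j_t$ has the law $\bar y(h)$. Whether or not $j_t=j'_t$, the state $\tilde Y_t^+$ has the law $\nu_r(h,j_t)$ given $(r,h,j_t)$. So the supposition holds at stage $t+1$, and hence at all stages. Since $\bar y(h)$ does not depend on $r$, the strategy $\hat\tau$ is non-revealing.

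Player 1's states and the actions have the same joint law in the two plays, because this law is determined by $p$, $\sigma$ and $\bar y$. Condition on these variables up to stage $t$. In the original play $Y_t$ then has the law $\sum_rb_t(r)\nu_r(h,j_t)$, and in the new play $\tilde Y^+_t$ has the law $\sum_rb(r)\nu_r(h,j_t)$. Put $\Delta:=E\|b_T-b\|$. By Jensen's inequality, $E\|b_t-b\|\le\Delta$ for $t\le T$. Thus the expected payoffs at stage $t$ differ by at most $\Delta+\hat P(\tilde Y^+_t\ne Y_t)$, where $\hat P$ refers to the new play.

By Bayes' rule, $E[\|b_t-b_{t-1}\|\mid h]=\sum_rb_{t-1}(r)\|y_r(h)-\bar y(h)\|$. Consequently
\[
\hat P(j_t\ne j_t')=\tfrac12E\sum_rb(r)\|y_r(h)-\bar y(h)\|\le E\|b_{t-1}-b\|+\tfrac12E\|b_t-b_{t-1}\|\le2\Delta .
\]
By the definition of $\Phi$,
\begin{align*}
\hat P(\tilde Y_t^+\ne Y_t)&=\hat E\Phi(Y_t,\tilde Y^+_t)-\hat E\Phi(Y_{t+1},\tilde Y_{t+1})\\
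&\le\hat E\Phi(Y_t,\tilde Y_t)-\hat E\Phi(Y_{t+1},\tilde Y_{t+1})+2C_0\Delta .
\end{align*}
Now sum over $t\le T$. The term $\hat E\Phi(Y_1,\tilde Y_1)$ is at most $C_0$, and it vanishes if $q=\mu_b$.
\end{proof}

\subsection{The Play by Blocks}

We use the following theorem of Mertens and Zamir \cite{MZ,MZ2}, also stated as Theorem 4.1 in \cite{GR}. For every continuous function $U$ on a product of two simplices there is a continuous function $W$ with
\begin{equation}\label{MZ}
W=\operatorname{Cav}_a\min(W,U)=\operatorname{Vex}_b\max(W,U).
\end{equation}
Here $\operatorname{Cav}_a$ is concavification in the first variable and $\operatorname{Vex}_b$ is convexification in the second. Let $W_T$ be such a function for $U=U_T$. It takes values in $[0,1]$. Set $\iota:=0$ if neither chain has memory, and $\iota:=1$ otherwise.

\begin{proposition}\label{Pblocks}
Let $a$ and $b$ be the type distributions of $pB$ and $qB'$. For every $\delta$ and every multiple $T$ of $d$,
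\[
|V_\delta(p,q)-W_T(a,b)|\le C\Big(\frac\iota T+\sqrt{T\lambda}\Big).
\]
\end{proposition}

\begin{proof}
We may assume that $T\lambda\le1$. By symmetry, it suffices to bound $V_\delta$ from below. For this it suffices to find a good reply to each completely mixed strategy $\tau$ of Player 2, since such strategies approximate all others.

We first remove the transient states. Let $T_0$ be the least multiple of $d$ with $T_0\ge\lambda^{-1/2}$. If $X_{T_0}$ is transient, draw $X_{T_0+1}$ according to $MB$ instead of $M$, and do the same for $(Y_n)$. This changes every payoff by at most $Ce^{-cT_0}\le C'\sqrt\lambda$. The states at stage $T_0+1$ are now recurrent, and their types have the laws $a$ and $b$.

Player 1 plays a fixed action during the first $T_0$ stages, and divides the remaining stages into blocks of length $T$, indexed by $m\ge0$. Each chain has the same type at the start of every block. Let $\mathcal H_m$ be generated by the public history before block $m$ and by the draws $a'_0,\dots,a'_{m-1}$ defined next. Let $a_m$ and $b_m$ be the conditional laws of the two types given $\mathcal H_m$. Then $a_0=a$ and $Eb_0=b$.

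At the start of block $m$, Player 1 splits $a_m$ into a finitely valued posterior $a_m'$, by a draw that depends only on $\mathcal H_m$ and her type. By \eqref{MZ} she can arrange that
\begin{equation}\label{split}
E\big[\min(W_T,U_T)(a'_m,b_m)\mid\mathcal H_m\big]=W_T(a_m,b_m).
\end{equation}
If her type is $r$, she then starts a new shadow from $\mu_r$, and plays on it a non-revealing strategy that is optimal for $U_T(a'_m,b_m)$. If $\iota=0$, the first state of the block already has the law $\mu_r$ given the type $r$ and the past, for both chains. In that case she uses her true chain.

Condition on $\mathcal H_m$ and $a_m'$. Player 2's behavior in the block is then a completely mixed $T$-stage strategy, and his prior has the type distribution $b_m$. Playing on the shadow costs Player 1 at most $\iota C_0/T$. By Lemma \ref{Lconceal}, her expected average payoff in the block is therefore at least
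\begin{equation}\label{blockpay}
EU_T(a'_m,b_m)-\frac{2\iota C_0}T-(1+2C_0)E\|b_{m+1}-b_m\| .
\end{equation}
Her strategy in the block is non-revealing, so $a_{m+1}=a'_m$. By \eqref{split} and the convexity of $W_T$ in $b$,
\[
EW_T(a_{m+1},b_{m+1})\ge EW_T(a'_m,b_m)\ge EW_T(a_m,b_m).
\]
Using \eqref{split} once more, we obtain $EU_T(a_m',b_m)\ge EW_T(a_m,b_m)\ge W_T(a,b)$.

Let $\theta_m\le T\lambda$ be the total discount weight of block $m$. Then $1-T_0\lambda\le\sum_m\theta_m\le1$. The stage weights are decreasing, so replacing them by their block averages changes the payoff by at most $T\lambda$. Finally, \eqref{var} and the Cauchy--Schwarz inequality give
\[
\sum_m\theta_mE\|b_{m+1}-b_m\|\le\sqrt{|L|\,T\lambda}.
\]
Summing \eqref{blockpay} with the weights $\theta_m$ completes the proof.
\end{proof}

Apply Proposition \ref{Pblocks} with the same $T$ to $\delta$ and to $\delta'\to1$. We obtain $\mathcal E_\delta(M,N)\le C(2\iota/T+\sqrt{T\lambda})$. In case (b) take $T=d$. In case (c) take $T=d\lceil\lambda^{-1/3}\rceil$. This proves the remaining upper bounds.

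\section{Proof of Theorem \ref{T1}: The Lower Bounds}\label{Slower}

By an affine change of payoffs, it suffices to use payoffs that are bounded by a constant depending only on $M$ and $N$.

\subsection{Cases (a) and (b)}

In case (a), assume by symmetry that $|K|\ge2$. Let $\mu$ be the invariant distribution of $M$, and choose $p$ with $\|p-\mu\|\ge1$. For the payoff $\mathbf 1\{X_n=k\}$, the error term is the $k$th coordinate of $z:=\lambda(p-\mu)(\mathrm{Id}-\delta M)^{-1}$. Since $\lambda\le\|z(\mathrm{Id}-\delta M)\|\le2\|z\|$, some $k$ gives an error of at least $\lambda/(2|K|)$.

In cases (b) and (c), assume by symmetry that $M$ has several types. All priors below are supported on recurrent states, so we delete the transient states of both chains.

For case (b) we use a version of Zamir's game \cite{Zamir}. Let $I=J=R$, and let the payoff be $\mathbf 1\{X_n\in i_n\}-\mathbf 1\{j_n=i_n\}$. If Player 2 draws $j_n$ from his belief about the current type, then \eqref{var} gives $\Sigma_n\le\sqrt{|R|n}$. Hence $V_\infty\le0$.

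Take the prior $(\mu_r+\mu_{r'})/2$ with $r\ne r'$, and let $\eps:=1/(2\ell)$ with $\ell:=\lceil2\lambda^{-1/2}\rceil$. Player 1 lets the probability of the initial type $r$ perform a symmetric random walk with steps $\pm\eps$, absorbed at $0$ and $1$. At each stage she names the current type whose probability has just increased. After absorption she names one of the same two current types at random.

Her action is always uniform on these two types, so $P(j_n=i_n)\le1/2$. It matches the state with probability $1/2+\eps$ before absorption, and with probability $1/2$ afterwards. The walk survives $\ell^2/2\ge1/\lambda$ steps with probability at least $1/2$. By \eqref{abel1}, $V_\delta\ge\eps/4\ge c\sqrt\lambda$.

\subsection{The Slow Coin}

We turn to case (c). Fix an integer $\ell\ge2$ and set $\eps:=1/(4\ell)$. Choose a chain with memory, and call the player who observes it the \emph{owner}. In this subsection only, we write $(X_n)$, $M$, $B$ for the owner's chain and matrices, whichever player the owner is.

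Let $\mu_*$ be the average of the distributions $\mu_r$ over all types. It is invariant and has full support. Let $\mathbb F$ be the space of vectors whose coordinates sum to zero on every type. Then $\mathbb FM\subseteq\mathbb F$.

\begin{claim}\label{Csets}
There are finite sets $S_+,S_-\subset\mathbb F$, with union $S$, such that $|s(k)|\le\mu_*(k)/2$ for all $s\in S$ and all $k$, and
\[
SM\subseteq\operatorname{conv}S_+\cap\operatorname{conv}S_-,\qquad S_+M\cap S_-M=\emptyset .
\]
\end{claim}

\begin{proof}
The powers of $M$ tend to zero on $\mathbb F$, so $M$ is a strict contraction for some norm on $\mathbb F$. Approximating a small ball of this norm, we find an arbitrarily small polytope whose image under $M$ lies in its interior. Let $S_+$ be its set of vertices. Since the chain has memory, there is $e\in\mathbb F$ with $eM\ne0$. The set $S_-:=S_++te$ has the required properties for all small $t>0$.
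\end{proof}

Write $\sgn s=\pm1$ for $s\in S_\pm$. Let $\eta>0$ be the Euclidean distance between $S_+M$ and $S_-M$. Neither $S$ nor $\eta$ depends on $\eps$. By Claim \ref{Csets} there is a stochastic matrix $\Pi$ on $S$ such that, for every $s$,
\begin{equation}\label{Pi}
\sum_{s'}\Pi(s,s')\,s'=sM,\qquad\Pi\big(s,\{s':\sgn s'\ne\sgn s\}\big)=\eps .
\end{equation}

In the \emph{coin game}, the owner announces a pair $(s_n,s_n')\in S^2$ at each stage and receives
\[
\eta^{-2}\big(|s_n'M|^2-|s_nM|^2\big).
\]
Let $\xi_n:=\mathbf e_{X_n}(\mathrm{Id}-B)$. The owner pays $1+4\eta^{-2}$ times the fines from two audits:
\begin{itemize}
\item a posterior audit of $\xi_n-s_n'$;
\item a prior audit of $\mathbf e_{(s_n,s'_n)}-\sum_{s'}\Pi(s_n,s')\,\mathbf e_{(s_n,s')}\in\R^{S\times S}$.
\end{itemize}
These payoffs are bounded uniformly in $\eps$. Define
\[
Z_n:=\sgn s_n',\qquad\Err_n:=\sum_{t=1}^{n-1}E\big|P(Z_{t+1}\ne Z_t\mid\F_t)-\eps\big| .
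\]

The owner is \emph{honest} if, for all $n$, we have $s_{n+1}=s_n'$, the law of $s_n'$ given $\F_{n-1}$ is $\Pi(s_n,\cdot)$, and $E[\xi_n\mid\G_n]=s'_n$. Here $s_1$ is a fixed element of $S$. By \eqref{Pi}, an owner whose prior is $\mu_*+s_1M$ can be honest by inducing the posteriors $\mu_*+s_n'$. More generally, the term $\mu_*$ can be replaced by any inducible process of mixtures of the $\mu_r$ that stays above $\mu_*/2$.

\begin{lemma}\label{Lcoin}
For every $n$, an honest owner's expected total payoff from the first $n$ stages of the coin game is at least $\Err_n-\eta^{-2}$. The same bound holds for the opponent, against any strategy of the owner, if the opponent audits optimally.
\end{lemma}

\begin{proof}
For an honest owner, $\Err_n=0$, the fines have mean zero, and the remaining payments telescope.

Now let the opponent audit optimally, and let $D_t$ be the sum of the two expected fines at stage $t$. Set $w:=s'_tM$ and $\hat w:=s_{t+1}M$, and write
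\[
\hat w-w=(s_{t+1}M-s'_{t+1})+(s'_{t+1}-\xi_{t+1})+(\xi_{t+1}-\xi_tM)+(\xi_t-s_t')M .
\]
Take conditional expectations given $\G_t$. The third term vanishes by the Markov property. By \eqref{Pi}, the first term is controlled by the prior audit at stage $t+1$. The second and fourth terms are controlled by the posterior audits at stages $t+1$ and $t$. Hence
\[
E\big\|E[\hat w-w\mid\G_t]\big\|\le D_t+D_{t+1}.
\]
Since $w$ is $\G_t$-measurable and $\|w\|\le1$,
\[
\eta^2P(\sgn s_{t+1}\ne Z_t)\le E|\hat w-w|^2\le E|\hat w|^2-E|w|^2+2(D_t+D_{t+1}).
\]
The prior audit and \eqref{Pi} also give $E|P(Z_{t+1}\ne\sgn s_{t+1}\mid\F_t)-\eps|\le D_{t+1}$. Combining the last two estimates,
\[
\Err_n\le\eta^{-2}\sum_{t=1}^{n-1}E\big(|s_{t+1}M|^2-|s_t'M|^2\big)+(1+4\eta^{-2})\sum_{t=1}^nD_t .
\]
The right-hand side exceeds the opponent's expected total payoff by $\eta^{-2}E(|s_n'M|^2-|s_1M|^2)$, which is at most $\eta^{-2}$.
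\end{proof}

\subsection{Betting on the Coin}

We return to the original notation, in which Player 1's chain $M$ has several types. Let $a_*$ be the uniform distribution on $R$. For $r\in R$ and $m\in\{0,\dots,2\ell\}$, set
\[
a[r,m]:=(1-m\eps)\,a_*+m\eps\,\mathbf e_r .
\]
Since $m\eps\le1/2$, we have $a[r,m]\ge a_*/2$. The function $\rho(a):=\max_ra(r)-\min_ra(r)$ is $1$-Lipschitz and invariant under permutations of the types. It satisfies $\rho(a[r,m])=m\eps$.

Define $\varphi:[0,1]\to[-1,1]$ by $\varphi(m\eps):=(-1)^m$ for $0<m<2\ell$, by $\varphi:=0$ at $0$ and on $[1/2,1]$, and by linear interpolation elsewhere. Then $\eps\varphi$ is $2$-Lipschitz.

We add a \emph{bet} to the coin game. At each stage Player 1 makes a separate announcement $(r_n,m_n)$ and receives $\eps\varphi(m_n\eps)Z_n$. She pays twice the fine from a posterior audit of $\mathbf e_{\text{type}(X_n)}-a[r_n,m_n]$. The combined game has finite action sets, and its payoffs are bounded uniformly in $\eps$.

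Fix $r_1\in R$. Player 1's prior is $\mu_{a[r_1,\ell]}$, and Player 2's prior is $\mu_b$ with $b$ uniform. To the owner's prior we add $s_1M$ or $s_1N$, according to who the owner is. In the next two claims, the player who replies is honest in the coin game if he or she is the owner, and audits it optimally otherwise.

\begin{claim}\label{Clim}
In the combined game, $V_\infty\le0$.
\end{claim}

\begin{proof}
Fix a strategy of Player 1, and let Player 2 audit the bet optimally. Let $a_t$ be the conditional law of the type of $X_t$ given $\F_{t-1}$ and $(r_t,m_t)$, and set $\phi_t:=\varphi(\rho(a_t))$. By the two Lipschitz bounds, the expected payoff from the bet at stage $t$, net of the fine, is at most $\eps E[\phi_tZ_t]$.

Up to deterministic permutations of its coordinates, $(a_t)$ is a martingale. Hence \eqref{var} gives
\[
\sum_{t<n}E|\phi_{t+1}-\phi_t|\le\frac2\eps\sqrt{|R|n}.
\]
Moreover, $E[Z_t-Z_{t+1}\mid\F_t]=2Z_tP(Z_{t+1}\ne Z_t\mid\F_t)$. Summing by parts, we get
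\[
\eps\sum_{t\le n}E[\phi_tZ_t]\le1+\Err_n+\tfrac12\sum_{t<n}E[\phi_t(Z_t-Z_{t+1})]\le2+\Err_n+\frac{\sqrt{|R|n}}\eps .
\]
By Lemma \ref{Lcoin}, the coin game cancels the term $\Err_n$. Thus $\Sigma_n\le C_\eps\sqrt n$, where $C_\eps$ does not depend on Player 1's strategy. The claim follows from \eqref{abel2}.
\end{proof}

\begin{claim}\label{Cgain}
Against every strategy of Player 2, Player 1 can ensure that for all $n$,
\[
\Sigma_n\ge\frac\eps2\min(n,\ell^3)-\frac12-\eta^{-2}.
\]
\end{claim}

\begin{proof}
Let $r_t$ be the type reached from $r_1$ after $t-1$ steps, and let $m_1:=\ell$. For $2\le t\le\ell^3$, define $m_t$ as follows. If $0<m_{t-1}<2\ell$ and $(-1)^{m_{t-1}}\ne Z_{t-1}$, let $m_t:=m_{t-1}\pm1$ with equal probabilities. Otherwise let $m_t:=m_{t-1}$. At stage $\ell^3+1$ the process jumps to $\{0,2\ell\}$ without changing its conditional mean, and it stays there afterwards.

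Then $(m_t)$ is a martingale. So Player 1 can induce the posteriors $\mu_{a[r_t,m_t]}$, with $s_t'$ added if she is the owner. She announces $(r_t,m_t)$, and the fines in the bet have mean zero.

Let $n\le\ell^3$, and set
\[
A:=1+\sum_{t<n}P(Z_{t+1}\ne Z_t)\le1+n\eps+\Err_n .
\]
The expected number of steps of $(m_t)$ up to stage $n$ is at most $A$. Therefore $P(m_n\in\{0,2\ell\})\le A/\ell^2$. For $t\ge2$ and $0<m_t<2\ell$, the bet pays $\eps Z_{t-1}Z_t$. Its expected total over the first $n$ stages is thus at least
\[
\eps n-\frac{\eps nA}{\ell^2}-2\eps A\ \ge\ \eps n-\frac A2\ \ge\ \frac{\eps n-1-\Err_n}2 .
\]
After stage $\ell^3$ the bet pays zero. Adding the bound of Lemma \ref{Lcoin} proves the claim.
\end{proof}

For $\delta$ close to $1$, take $\ell:=\lceil\lambda^{-1/3}\rceil$. Claims \ref{Clim} and \ref{Cgain}, together with \eqref{abel1}, give $V_\delta-V_\infty\ge\eps/4-C\lambda\ge c\lambda^{1/3}$. This completes the proof of Theorem \ref{T1}. \qed

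\section{Proof of Theorem \ref{T2}}\label{Sfixed}

\subsection{The Plan of the Proof}

Fix $\alpha\in[1/3,1/2]$ and set $\gamma:=3-1/\alpha\in[0,1]$. Constants may now depend on $\alpha$. The function $\varphi$ of the previous section has about $1/\eps$ linear pieces. In a fixed game, such a function has to be computed during the play. We organize this computation as follows.

A \emph{program} consists of a polytope $Q\subseteq[-1,1]^D$ of configurations and finitely many \emph{moves}. A move is a nonempty polytope of transitions $(x,x')\in Q\times Q$, together with a reward
\[
f(\rho,x,x')=f^0(\rho,x,x')+f^1(x,x'),\qquad\rho\in[0,1].
\]
Here $f^0$ is a minimum of finitely many affine functions and $f^1$ is a polynomial. The program is \emph{linear} if $f^1=0$ for every move.

A \emph{run} is a process $(\rho_n,x_n)_{n\ge1}$, adapted to a filtration of finite $\sigma$-fields, with two properties. First, $(\rho_n)$ is a $[0,1]$-valued martingale with $\rho_1=1/2$. Second, each pair $(x_{n-1},x_n)$ is a transition of some move. The run earns that move's reward $f(\rho_n,x_{n-1},x_n)$.

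A \emph{certificate} is a family $(h_\rho)_{\rho\in[0,1]}$ of uniformly bounded and uniformly Lipschitz functions on $Q$, such that $\|h_\rho-h_{\rho'}\|_\infty\le C|\rho-\rho'|^\gamma$ for $\rho\ne\rho'$, and
\begin{equation}\label{cert}
f(\rho,x,x')\le h_\rho(x)-h_\rho(x')
\end{equation}
for every $\rho$, every move, and each of its transitions. A certificate shows that nothing can be earned in the long run while $\rho$ stays fixed. It is \emph{concave} if every $h_\rho$ is concave. It is \emph{semiconcave} if, for some constant $C$, every function $h_\rho(x)-C|x|^2$ is concave.

Proposition \ref{Pgame} turns a linear program with a concave certificate into a game. Proposition \ref{Plinear} allows polynomial rewards and semiconcave certificates. We then construct a program that has a certificate, and in which small moves of $\rho$ are nevertheless profitable.

\subsection{From Linear Programs to Games}

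Let $\Xi:=\{\pm1\}^{D+1}$ and $K:=\{0,1\}\times\Xi\times\Xi$. The chain moves from $(\omega,\xi^-,\xi)$ to $(\omega,\xi,\xi')$, where $\xi'$ is uniform on $\Xi$. The uniform distribution $\mu$ is invariant.

\begin{proposition}\label{Pgame}
Consider a linear program in $[-1,1]^D$ with a concave certificate. There is a function $u$ of the form in Lemma \ref{Lpers} such that, from the prior $\mu$:
\begin{itemize}
\item[\emph{(i)}] every policy satisfies $\sum_{t\le n}Eu(p_t)\le Cn^{1-\alpha}$ for all $n$;
\item[\emph{(ii)}] for every run there is a policy under which $u(p_n)$ is at least the reward of the run at every stage $n\ge2$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $C_1$ be a common Lipschitz constant of the functions $h_\rho$, and let $\Lambda:=C_1D$. Extend $h_\rho$ to $\R^D$ by $z\mapsto\max_{x\in Q}\{h_\rho(x)-C_1\|z-x\|\}$. On $\R\times\R^D$ define
\[
\bar h_\rho(z_0,z):=\min_{\chi=\pm1}\big\{h_\rho(\chi z)+\Lambda(1-\chi z_0)\big\}.
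\]
This function is concave and $\Lambda$-Lipschitz, and it satisfies the same H\"older bound in $\rho$. For $x\in Q$ we have $h_\rho(-x)+2\Lambda\ge h_\rho(x)$, and therefore $\bar h_\rho(\pm(1,x))=h_\rho(x)$.

For $p\in\Delta(K)$ set $\rho(p):=p(\omega=1)$, $A^-(p):=(D+1)E_p\xi^-$, and $A(p):=(D+1)E_p\xi$. Define
\[
u(p):=\max\big\{f(\rho(p),x,x')-\Lambda\|A^-(p)-\chi(1,x)\|-\Lambda\|A(p)-\chi'(1,x')\|\big\},
\]
where the maximum is over all moves, their transitions $(x,x')$, and signs $\chi,\chi'$. For a fixed move and fixed signs, the maximum over $(x,x')$ is a concave polyhedral function of $p$. Hence $u$ has the required form.

(i) By \eqref{cert}, for every $p$ and every $\rho\in[0,1]$,
\begin{equation}\label{ubound}
u(p)\le\bar h_\rho(A^-(p))-\bar h_\rho(A(p))+C|\rho(p)-\rho| .
\end{equation}
Fix a policy. Write $\rho_t,A^-_t,A_t$ for the values at $p_t$, and set $\rho_0:=1/2$ and $A_0:=0$. Then $(\rho_t)$ is a martingale, and the conditional expectation of $A_t^-$ given the first $t-1$ signals is $A_{t-1}$.

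Consider a block of stages $t_0<t\le t_1$ of length at most $T$, and apply \eqref{ubound} in it with $\rho=\rho_{t_0}$. By Jensen's inequality the sum telescopes, and the block earns at most
\[
E\big[\bar h_{\rho_{t_0}}(A_{t_0})-\bar h_{\rho_{t_1}}(A_{t_1})\big]+CE|\rho_{t_1}-\rho_{t_0}|^\gamma+CT\,E|\rho_{t_1}-\rho_{t_0}| .
\]
Cover the first $n$ stages by $m=\lceil n/T\rceil$ blocks. The expected squared increments of $(\rho_t)$ over these blocks sum to at most $1$. So the total is at most $C(1+m^{1-\gamma/2}+T\sqrt m)$. The choice $T:=\lceil n^{1-2\alpha}\rceil$ gives (i), because $\alpha(2-\gamma)=1-\alpha$.

(ii) For $z\in[-1,1]^{D+1}$, let $\nu_z$ be the distribution on $\Xi$ whose density with respect to the uniform distribution is $1+\langle z,\xi\rangle/(D+1)$. Its mean is $z/(D+1)$. Let $(\chi_n)$ be independent fair signs, independent of the run. Set $z_0:=0$, $z_n:=\chi_n(1,x_n)$, and
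\[
p_n:=\mathrm{Bernoulli}(\rho_n)\otimes\nu_{z_{n-1}}\otimes\nu_{z_n}.
\]
Averaging over the new sign shows that $Ep_1=\mu$ and $E[p_{n+1}\mid\text{past}]=p_nM$. So these posteriors can be induced. For $n\ge2$, both penalties in $u(p_n)$ vanish at the transition $(x_{n-1},x_n)$ with the signs $\chi_{n-1},\chi_n$.
\end{proof}

\subsection{Removing the Polynomials}

The next construction computes squares from the affine self-similarity of the parabola. This device goes back to Archimedes, and Yarotsky \cite{Yar} used it for piecewise linear approximation. The additional requirement here is that the certificate remain concave.

\begin{proposition}\label{Plinear}
For every program with a semiconcave certificate there is a linear program with a concave certificate that has the following properties. Its configurations include a copy of $Q$, and staying put is allowed with reward zero. For every $k\ge1$, a transition $(x,x')$ of the original program, with reward $f$, can be carried out in $2k+3$ transitions whose total reward at the same $\rho$ is at least
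\[
f(\rho,x,x')+C_1\big(|x'|^2-|x|^2\big)-C4^{-k}.
\]
Here $C_1$ and $C$ are constants. The new dimension depends only on $D$ and on the degrees of the polynomials.
\end{proposition}

\begin{proof}
Subtract $C_1|x|^2$ from every $h_\rho$, and add $C_1(|x'|^2-|x|^2)$ to every reward. This preserves \eqref{cert}, and for large $C_1$ it makes the certificate concave. We keep the notation $h_\rho$ and $f^1$ for the modified objects.

By the identity $4st=(s+t)^2-(s-t)^2$, polynomials can be evaluated by affine operations and squarings. Thus there are affine functions $\ell_i(x,x',z_1,\dots,z_{i-1})$ for $i\le m$, and an affine function $\ell_*(x,x',z)$ for each move, such that $\ell_*=f^1$ whenever $z_i=\ell_i^2$ for all $i$. The number $m$ can be chosen to depend only on $D$ and the degrees. After rescaling, $|\ell_i|\le1$ on $Q^2\times[0,1]^m$. Induction on $i$ gives a constant $C_2$ such that, on this set,
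\begin{equation}\label{slp}
|\ell_*-f^1|\le C_2\sum_i|z_i-\ell_i^2| .
\end{equation}

A \emph{cell} is a triple in the polytope $\mathcal C:=\{(\zeta_0,\zeta_1,\zeta_2):|\zeta_1|\le\zeta_0\le1,\ 0\le\zeta_2\le1\}$. The function
\[
H(\zeta):=\zeta_2-\zeta_1^2/\zeta_0\qquad(\text{with }0/0:=0)
\]
is concave and Lipschitz on $\mathcal C$. It is preserved by the two invertible linear maps
\[
\Theta_\pm(\zeta):=(4\zeta_0,\ 2\zeta_1\pm2\zeta_0,\ \zeta_2\pm2\zeta_1+\zeta_0).
\]
These maps send $s(1,t,t^2)$ to $4s(1,t',t'^2)$, where $t'=(t\pm1)/2$.

A new configuration consists of $x\in Q$, input cells $\zeta^1,\dots,\zeta^m$, and output cells $\hat\zeta^1,\dots,\hat\zeta^m$. The copy of $Q$ is the set where all cells are zero. The new certificate is
\[
h_\rho(x)+C_2\sum_i\big[H(\zeta^i)+2\min(H(\hat\zeta^i),0)\big].
\]
It is concave, and it has the required bounds. There are three kinds of moves.
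\begin{itemize}
\item \emph{Jump.} The point $x$ is unchanged and the cells change arbitrarily. The reward is $-C_3$ times the norm of the change, where $C_3$ is a Lipschitz constant of the new certificate.
\item \emph{Rescale.} The point $x$ is unchanged. Each cell is replaced by its image under one of $\Theta_\pm$ and $\Theta_\pm^{-1}$, and this image must lie in $\mathcal C$. The reward is zero.
\item \emph{Execute} an original move, with a transition $(x,x')$. Beforehand, the output cells must be zero, and $\zeta^i=(1,\ell_i(x,x',z),z_i)$ for some $z\in[0,1]^m$. The move exchanges each input cell with the corresponding output cell. Its reward is $f^0+\ell_*$.
\end{itemize}
Inequality \eqref{cert} is clear for the first two kinds. In an execution, let $e_i:=z_i-\ell_i^2$. The cell part of the certificate decreases by $C_2\sum_i[e_i-2\min(e_i,0)]=C_2\sum_i|e_i|$. Hence \eqref{cert} follows from \eqref{slp}.

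To carry out a transition, let $t_i\in[-1,1]$ be the value of $\ell_i$ in the exact evaluation. Each $t_i$ is the image of some $t_i^0\in[-1,1]$ under $k$ maps of the form $t\mapsto(t\pm1)/2$. Jump to $\zeta^i=4^{-k}(1,t^0_i,(t_i^0)^2)$, rescale $k$ times to reach $(1,t_i,t_i^2)$, and execute. Then undo the $k$ rescalings in the output cells, and jump to zero. The two jumps cost at most $C4^{-k}$.
\end{proof}

\subsection{The Trading Program}

A configuration is $x=(\kappa,\phi,y,v,w,s)$, with $v\in[-1,1]$ and the other coordinates in $[0,1]$. Set $\vartheta:=2^{\gamma-1}\in[1/2,1]$, $y_{+1}:=0$, and $y_{-1}:=1/2$. There are four moves, each restricted to transitions with $x'\in Q$.
\begin{itemize}
\item \emph{Push} a digit $j\in\{0,1\}$. The reward is zero, and
\[
x'=\big(\kappa,\ \phi-\kappa,\ (y+j)/2,\ \vartheta v,\ w/2,\ s\big).
\]
\item \emph{Close} with a sign $\chi\in\{\pm1\}$. This requires $\phi=0$. The reward is $\kappa^4w-7|y-\rho|$, and
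\[
x'=(\kappa,\ 1,\ y_\chi,\ \chi,\ 1,\ s+v).
\]
\end{itemize}

The intended use is $\kappa=1/k$ for an integer $k$. By pushing $k$ digits, the sender shows that $2^k\rho\equiv y_\chi$ modulo $1$. On closing she earns a small reward and changes the stock $s$ by $\chi\vartheta^k$. The stock is bounded, so she must eventually change the sign, and this requires moving $\rho$.

\begin{proposition}\label{Ptrade}
The trading program has a semiconcave certificate.
\end{proposition}

\begin{proof}
Let $\psi(t):=|\sin\pi t|$. Let $\beta(t):=\cos^2(\pi t/2)$ for $|t|\le1$, and $\beta(t):=0$ otherwise. Then $\beta$ has a Lipschitz derivative, and $\sum_{i\ge0}\beta(t-i)=1$ for $t\ge0$. For $\kappa>0$ define
\begin{align*}
P_i&:=-2^{-\gamma i}\cos(2\pi2^i\rho),\qquad P:=\sum_{i\ge0}\beta(1/\kappa-i)\,P_i,\\
F_i(x)&:=2^{-i}w+\vartheta^ivP-2^{1-i}\psi(y-2^i\rho),\\
h_\rho(x)&:=\kappa^4\Big[sP+\sum_{i\ge0}\beta(\phi/\kappa-i)F_i(x)-2\sin^2(\pi\phi/\kappa)\Big].
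\end{align*}
For $\kappa=0$ set $h_\rho(x):=0$. One may think of $P$ as the price of the stock, and of $F_i$ as the value of a trade that is $i$ pushes away from closing.

\emph{Regularity.} The functions $P_i$ are $\gamma$-H\"older in $\rho$, and the functions $2^{1-i}\psi(y-2^i\rho)$ are Lipschitz in $\rho$, both uniformly in $i$. This gives the H\"older bound.

Since $-\psi(t)=\min(\sin\pi t,-\sin\pi t)$ and $\beta\ge0$, the function $h_\rho$ is a minimum of functions of the form $\kappa^4F(1/\kappa,\phi/\kappa,y,v,w,s)$. Here $F$, its gradient, and the Lipschitz constant of its gradient are bounded, uniformly in $\rho$ and in the choice of signs. Each differentiation in $x$ costs at most a factor $C\kappa^{-2}$. So these functions have uniformly bounded and uniformly Lipschitz gradients on $\{\kappa>0\}$. Their minimum is uniformly Lipschitz and semiconcave there, and by continuity on all of $Q$.

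It remains to check \eqref{cert}. It is trivial for $\kappa=0$, so let $\kappa>0$.

\emph{Pushing.} The inequality $\psi(t)\le2\psi(t/2)$, applied to $t=y+j-2^i\rho$, gives $F_{i-1}(x')\le F_i(x)$ for $i\ge1$. The ratio $\phi/\kappa$ is at least $1$ before the move and decreases by $1$. The terms $sP$ and $\sin^2(\pi\phi/\kappa)$ do not change. Hence $h_\rho(x')\le h_\rho(x)$.

\emph{Closing.} Put $t:=1/\kappa$ and $\bar F:=\sum_i\beta(t-i)F_i(x')$. Since $\phi=0$,
\[
h_\rho(x)-h_\rho(x')=\kappa^4\big[w-2\psi(y-\rho)\big]+\kappa^4\big[2\sin^2\pi t-\bar F\big].
\]
The first term is at least the reward, because $2\pi\le7$. So it suffices to show that $\bar F\le2\sin^2\pi t$.

Let $k$ be an integer nearest to $t$, and let $e:=1-\beta(t-k)$. Then $2e\le\sin^2\pi t$ and $|P-P_k|\le2e$. Since $\vartheta^k2^{-\gamma k}=2^{-k}$,
\[
2^{-k}+\vartheta^k\chi P_k=2^{-k}\big(1-\chi\cos(2\pi2^k\rho)\big)=2^{1-k}\psi(y_\chi-2^k\rho)^2\le2^{1-k}\psi(y_\chi-2^k\rho).
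\]
Therefore $F_k(x')\le2e$. The other $F_i(x')$ are at most $2$, and their total weight in $\bar F$ is $e$. Hence $\bar F\le4e\le2\sin^2\pi t$.
\end{proof}

\subsection{The Deduction of Theorem \ref{T2}}

Apply Proposition \ref{Plinear} to the trading program, and then apply Proposition \ref{Pgame} and Lemma \ref{Lpers}. We obtain a one-sided game with finite action sets whose value is a persuasion value. The dimension, and hence the chain, does not depend on $\alpha$. By Proposition \ref{Pgame}(i) and \eqref{abel2},
\[
V_\delta(\mu)\le C\lambda^\alpha .
\]

For the lower bound, let $k$ be the least integer with $2^{k/\alpha}\ge4/\lambda$. We describe a run with $\kappa=1/k$, in which $\rho=m2^{-k-1}$ for an integer $m$. Initially $m=2^k$ and $s=0$.

Suppose that $0<m<2^{k+1}$, and let $\chi:=(-1)^m$. Then $2^k\rho-y_\chi$ is an integer in $[0,2^k)$. A \emph{cycle} starts from $(1/k,1,y_\chi,\chi,1,s)$ and pushes the $k$ binary digits of this integer, starting with the least significant one. It arrives at
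\[
\big(1/k,\ 0,\ \rho,\ \chi\vartheta^k,\ 2^{-k},\ s\big)
\]
and closes with the sign of the next cycle. It earns $k^{-4}2^{-k}$ and adds $\chi\vartheta^k$ to the stock.

A \emph{round} consists of $\lfloor\vartheta^{-k}\rfloor$ cycles with the same $m$. Between rounds, $m$ moves by $\pm1$ with equal probabilities. The signs of the rounds thus alternate deterministically, starting from $+1$, and the stock stays in $[0,1]$. The run stops when $m$ reaches $0$ or $2^{k+1}$. By Kolmogorov's inequality, with probability at least $1/2$ it completes $4^k/2$ rounds. These rounds contain at least $4^k\vartheta^{-k}/4=2^{k/\alpha}/4\ge1/\lambda$ cycles.

Carry out this run in the linear program, with the same $k$ in Proposition \ref{Plinear}, and stay put after it stops. A cycle now lasts $(k+1)(2k+3)$ stages. Apart from the terms $C_1(|x'|^2-|x|^2)$, which telescope, it earns at least
\[
k^{-4}2^{-k}-C(k+1)4^{-k}\ge\tfrac12k^{-4}2^{-k}
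\]
when $k$ is large. The first stage, the telescoping terms, and an unfinished cycle together cost at most a constant. By Proposition \ref{Pgame}(ii), some policy therefore satisfies
\[
\Sigma_n\ge c\,k^{-6}2^{-k}\min(n,1/\lambda)-C\qquad\text{for all }n .
\]
Since $2^{-k}\ge c\lambda^\alpha$ and $k\le C\log(1/\lambda)$, relation \eqref{abel1} gives $V_\delta(\mu)\ge c\lambda^\alpha/\log^6(1/\lambda)$ for small $\lambda$. The two bounds imply that $V_\infty(\mu)=0$, and the theorem follows. \qed

\end{document}
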